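# A Short Convergence Proof for an Accelerated Extragradient Method for Pseudomonotone Equilibrium Problems with Stepsizes Bounded Away from Zero

Claude

*Autonomous unpublished manuscript*

**Abstract:** Wairojjana, ur Rehman, Argyros and Pakkaranang stated a weak convergence theorem for a relaxed inertial extragradient method applied to solvable pseudomonotone equilibrium problems of Lipschitz type in a real Hilbert space. As printed, the theorem is false. Its published proof uses two conditions that its hypotheses do not supply: the stepsizes stay away from zero, and the bifunction is convex in its second variable at the extrapolated points. We prove the theorem under these two conditions, and show by examples that neither can be dropped. The proof is short and uses no subdifferential calculus. It rests on the fact that the first minimization makes the objective of the second one nonnegative.

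**Keywords:** equilibrium problem; pseudomonotone bifunction; Lipschitz-type condition; extragradient method; weak convergence

## 1. Introduction

Let $\mathcal K$ be a nonempty closed convex subset of a real Hilbert space $\mathcal E$, and let $f:\mathcal E\times\mathcal E\to\mathbb R$ vanish on the diagonal of $\mathcal K\times\mathcal K$. The equilibrium problem [1,2] asks for a point

$$q^*\in\mathcal K\quad\text{with}\quad f(q^*,y)\ge0,\quad\forall y\in\mathcal K. \tag{1}$$

Its solution set is denoted by $EP(f,\mathcal K)$. Variational inequalities, fixed point problems and Nash games can all be written in this form.

Following Korpelevich [3] and Flåm and Antipin [4], Tran et al. [5] studied the iteration

$$\begin{cases}v_n=\arg\min_{y\in\mathcal K}\{\lambda f(u_n,y)+\frac12\|u_n-y\|^2\},\\ u_{n+1}=\arg\min_{y\in\mathcal K}\{\lambda f(v_n,y)+\frac12\|u_n-y\|^2\}.\end{cases}$$

Vinh and Muu [6] replaced $u_n$ in both problems by an extrapolated point $\rho_n$. Wairojjana et al. [7], drawing also on [8], multiplied the second stepsize by a factor $\mu$ and averaged the second minimizer $z_n$ with $\rho_n$. They updated the stepsize by

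$$\lambda_{n+1}=\min\Big\{\sigma,\ \frac{\mu f(v_n,z_n)}{f(\rho_n,z_n)-f(\rho_n,v_n)-c_1\|\rho_n-v_n\|^2-c_2\|z_n-v_n\|^2+1}\Big\}. \tag{2}$$

Their main result [7, Theorem 1] asserts that $\{\rho_n\}$, $\{u_n\}$ and $\{v_n\}$ converge weakly to a solution of (1).

That statement needs two corrections, and both are conditions that the proof in [7] already uses.

- The proof uses $\varrho\mu<\lambda_n<\sigma$ for $n\ge1$, where $\varrho\in(0,1)$ is fixed. Formula (2) does not give the lower bound, and with (2) the limit need not be a solution (Example 1).
- The proof uses convexity of $f(\rho_n,\cdot)$ on $\mathcal K$. The hypotheses give this only when $\rho_n\in\mathcal K$, and without it the sequences can have different limits (Example 2).

We prove the full conclusion of [7, Theorem 1] under these two conditions and the remaining hypotheses of [7]. The stepsizes may be chosen arbitrarily in $[a,\sigma]$, for any $a>0$.

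The usual argument, as in [7] or, without inertia and relaxation, in [9, Theorem 1], writes optimality conditions for both minimizations. It then couples them through inner products and converts these into distances. In [7], separate estimates follow for the relaxation, the inertia and the cluster points. Two observations shorten this work.

1. The second objective is bounded below by a sum of squares on all of $\mathcal K$. This takes three lines (Lemma 3). The two minimizations are thus treated separately, and $\mu$ enters only through $\mu\le1$.
2. If distances are measured from $\rho_n$ and are not squared, one triangle inequality handles both relaxation and inertia.

The ingredients have precedents. Lemma 1 is the standard three-point inequality, which Muu and Le [10, proof of Theorem 1] apply to equilibrium problems. For variational inequalities, nonnegativity of the second optimal value is essentially the inner stopping test of Nemirovski [11]. For $\mu=1$, inequality (5) below is a form of the basic estimate of [5]. The treatment of summable errors is as in Tan and Xu [12], and the uniqueness argument is Opial's [13]. Our contribution is the shorter arrangement and the corrected statement. The proof quotes none of these results.

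Section 2 lists the assumptions and proves one lemma. Section 3 gives the method and the convergence theorem. Section 4 treats variational inequalities and fixed points, and Section 5 contains the counterexamples.

## 2. Preliminaries

We write $\rightharpoonup$ for weak convergence and $P_{\mathcal K}$ for the metric projection onto $\mathcal K$. The bifunction $f$ is *pseudomonotone* on $\mathcal K$ if

$$f(x,y)\ge0\ \Longrightarrow\ f(y,x)\le0,\quad\forall x,y\in\mathcal K.$$

It satisfies the *Lipschitz-type condition* [14] on $\mathcal E$ with constants $c_1,c_2>0$ if

$$f(x,z)\le f(x,y)+f(y,z)+c_1\|x-y\|^2+c_2\|y-z\|^2,\quad\forall x,y,z\in\mathcal E. \tag{3}$$

We take two facts about Hilbert spaces for granted [15]: bounded sequences have weakly convergent subsequences, and closed convex sets are weakly closed.

**Lemma 1.** *Let $\varphi:\mathcal K\to\mathbb R$ be convex, let $x\in\mathcal E$, and let $p$ minimize $g=\varphi+\|x-\cdot\|^2$ over $\mathcal K$. Then*

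$$g(p)+\|p-y\|^2\le g(y),\quad\forall y\in\mathcal K.$$

**Proof.** The function $g-\|p-\cdot\|^2$ is convex, since it differs from $\varphi$ by an affine function. Hence, for $0<t<1$,

$$g(p)\le g\big(p+t(y-p)\big)\le(1-t)g(p)+t\big(g(y)-\|p-y\|^2\big)+t^2\|p-y\|^2.$$

Subtract $(1-t)g(p)$, divide by $t$, and let $t\to0$. □

The following conditions will be imposed on $f$:

- (Ψ1) $f(y,y)=0$ for $y\in\mathcal K$, and $f$ is pseudomonotone on $\mathcal K$;
- (Ψ2) $f$ satisfies (3);
- (Ψ3) $\limsup_n f(x_n,y)\le f(x,y)$ whenever $y\in\mathcal K$, $\{x_n\}\subset\mathcal K$ and $x_n\rightharpoonup x$;
- (Ψ4) $f(x,\cdot)$ is convex on $\mathcal K$ for each $x\in\mathcal K$.

These are the conditions of [7], except that we omit subdifferentiability from (Ψ4).

## 3. The Accelerated Method and Its Convergence Analysis

**Algorithm 1** (the method of [7] with stepsizes bounded away from zero)

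**Initialization:** Take $u_{-1},u_0\in\mathcal E$, $\lambda_0>0$, $\mu,\beta\in(0,1]$, numbers $0<a\le\sigma<\min\{\frac1{2c_1},\frac1{2c_2}\}$, and a summable sequence $\{\epsilon_n\}\subset[0,\infty)$.

**Step 1:** Take $\theta_n\ge0$ with $\theta_n\|u_n-u_{n-1}\|\le\epsilon_n$, and put

$$\rho_n=u_n+\theta_n(u_n-u_{n-1}),\qquad v_n=\arg\min_{y\in\mathcal K}\{\lambda_nf(\rho_n,y)+\tfrac12\|\rho_n-y\|^2\}.$$

Stop if $v_n=\rho_n$.

**Step 2:** Take $\beta_n\in[\beta,1]$, and put

$$z_n=\arg\min_{y\in\mathcal K}\{\mu\lambda_nf(v_n,y)+\tfrac12\|\rho_n-y\|^2\},\qquad u_{n+1}=(1-\beta_n)\rho_n+\beta_nz_n.$$

**Step 3:** Take any $\lambda_{n+1}\in[a,\sigma]$, increase $n$ by one, and go to Step 1.

**Remark 1.** Every choice of $\sigma,\mu,\lambda_0,\theta_n,\beta_n$ allowed in [7] is allowed here. With $a=\varrho\mu$, Step 3 admits every stepsize sequence considered in the proof in [7], and inequality (6) of that paper is not required. It also admits formula (2) truncated below at $\varrho\mu$.

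As in [7], the results concern sequences generated by the algorithm, so the minimizers are understood to exist. They do exist when $f(\rho_n,\cdot)$ and $f(v_n,\cdot)$ are convex and lower semicontinuous on $\mathcal K$ [15].

In the next two lemmas, (Ψ1)–(Ψ4) hold and $f(\rho_n,\cdot)$ is convex on $\mathcal K$. We write the two objectives, doubled, as

$$g_n(y)=2\lambda_nf(\rho_n,y)+\|\rho_n-y\|^2,\qquad h_n(y)=2\mu\lambda_nf(v_n,y)+\|\rho_n-y\|^2,$$

and we set $\delta=1-2\sigma\max\{c_1,c_2\}>0$.

**Lemma 2.** *If $v_n=\rho_n$, then $\rho_n\in EP(f,\mathcal K)$.*

**Proof.** Here $g_n(v_n)=0$, so Lemma 1 reads $0\le2\lambda_nf(\rho_n,y)$ for all $y\in\mathcal K$. □

**Lemma 3.** *For $n\ge1$ and $y\in\mathcal K$,*

$$h_n(y)\ge\mu\delta\big(\|\rho_n-v_n\|^2+\|v_n-y\|^2\big). \tag{4}$$

**Proof.** Put $R=\|\rho_n-v_n\|^2+\|v_n-y\|^2$. Using in turn $\mu\le1$, condition (3) at $(\rho_n,v_n,y)$, and Lemma 1 for $g_n$, we get

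$$\begin{aligned}h_n(y)/\mu&\ge2\lambda_nf(v_n,y)+\|\rho_n-y\|^2\\&\ge g_n(y)-2\lambda_nf(\rho_n,v_n)-(1-\delta)R\\&\ge R-(1-\delta)R.\qquad\square\end{aligned}$$

**Theorem 1.** *Let (Ψ1)–(Ψ4) hold, and let $EP(f,\mathcal K)\ne\emptyset$. Consider a run of Algorithm 1 (so that $a\le\lambda_n\le\sigma$ for $n\ge1$) in which each $f(\rho_n,\cdot)$ is convex on $\mathcal K$. Then either the run stops at a solution, or $\{\rho_n\}$, $\{u_n\}$, $\{v_n\}$ and $\{z_n\}$ converge weakly to the same point $q^*\in EP(f,\mathcal K)$.*

**Proof.** By Lemma 2, we may assume that the run is infinite. Put $r_n=\|\rho_n-v_n\|^2+\|v_n-z_n\|^2$. Lemma 3 gives $h_n(z_n)\ge\mu\delta r_n$. Hence Lemma 1 for $h_n$ yields, for $n\ge1$,

$$\mu\delta r_n+\|z_n-y\|^2\le\|\rho_n-y\|^2+2\mu\lambda_nf(v_n,y),\quad\forall y\in\mathcal K. \tag{5}$$

Fix $q\in EP(f,\mathcal K)$, and put $d_n=\|\rho_n-q\|$ and $e_n=\|z_n-q\|$. Pseudomonotonicity gives $f(v_n,q)\le0$, so (5) gives $\mu\delta r_n\le d_n^2-e_n^2$. In particular, $e_n\le d_n$. The point $\rho_{n+1}$ lies within $\epsilon_{n+1}$ of $(1-\beta_n)\rho_n+\beta_nz_n$, so by the triangle inequality

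$$0\le\beta(d_n-e_n)\le d_n-d_{n+1}+\epsilon_{n+1}. \tag{6}$$

Thus $d_n+\sum_{k>n}\epsilon_k$ is nonincreasing, and $d_n$ converges. By (6), $e_n$ has the same limit, and so $r_n\to0$. Since also $\|u_n-\rho_n\|\le\epsilon_n$, the four sequences are bounded and their mutual distances tend to zero. It therefore suffices to show that $\{v_n\}$ has only one weak cluster point, and that this point is a solution.

Let $v_{n_k}\rightharpoonup p$, so that $p\in\mathcal K$. For $y\in\mathcal K$, inequality (5) and $\lambda_n\ge a$ give

$$f(v_n,y)\ge\frac{\|z_n-y\|^2-\|\rho_n-y\|^2}{2\mu\lambda_n}\longrightarrow0.$$

Hence $f(p,y)\ge0$ by (Ψ3), that is, $p\in EP(f,\mathcal K)$.

Finally, let $p$ and $q$ be weak cluster points of $\{v_n\}$. Both are solutions, so $\|v_n-p\|$ and $\|v_n-q\|$ converge. Therefore

$$2\langle v_n,p-q\rangle=\|v_n-q\|^2-\|v_n-p\|^2+\|p\|^2-\|q\|^2$$

converges. Taking its limit along the two subsequences gives $\langle p,p-q\rangle=\langle q,p-q\rangle$, so $p=q$. □

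**Remark 2.** The proof in [7] also uses $\sum_n\|u_n-u_{n-1}\|<\infty$. The choice of $\theta_n$ gives only $\sum_n\theta_n\|u_n-u_{n-1}\|<\infty$, and this is all that is needed above.

## 4. Applications of the Main Results

In this section, Algorithm 1 is applied to $f(x,y)=\langle Gx,y-x\rangle$, where $G:\mathcal E\to\mathcal E$. Problem (1) is then the variational inequality for $G$ on $\mathcal K$, with solution set $VI(G,\mathcal K)$. Completing the square in the two objectives gives

$$v_n=P_{\mathcal K}(\rho_n-\lambda_nG\rho_n),\qquad z_n=P_{\mathcal K}(\rho_n-\mu\lambda_nGv_n).$$

**Corollary 1.** *Let $G$ be $L$-Lipschitz on $\mathcal E$, let $f$ be pseudomonotone on $\mathcal K$ and satisfy (Ψ3), and let $VI(G,\mathcal K)\neq\emptyset$. If $0<a\le\sigma<1/L$, then Algorithm 1 stops at, or converges weakly to, a point of $VI(G,\mathcal K)$.*

**Proof.** Each $f(x,\cdot)$ is affine. Condition (3) holds with $c_1=c_2=L/2$, because

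$$f(x,z)-f(x,y)-f(y,z)=\langle Gx-Gy,z-y\rangle\le L\|x-y\|\,\|y-z\|.$$

So Theorem 1 applies. □

For $0\le\kappa<1$, a map $T:\mathcal E\to\mathcal E$ is a *$\kappa$-strict pseudocontraction* [16] if $G=I-T$ satisfies

$$\langle Gx-Gy,x-y\rangle\ge\tfrac{1-\kappa}2\|Gx-Gy\|^2,\quad\forall x,y\in\mathcal E.$$

**Corollary 2.** *Let $T$ be such a map. Suppose that $T(\mathcal K)\subset\mathcal K$, that $T$ is sequentially weakly continuous on $\mathcal K$, and that $T$ has a fixed point in $\mathcal K$. If $G=I-T$ and $0<a\le\sigma<(1-\kappa)/2$, then Algorithm 1 stops at, or converges weakly to, a fixed point of $T$ in $\mathcal K$.*

**Proof.** The operator $G$ is monotone and $\frac2{1-\kappa}$-Lipschitz. If $x_n\rightharpoonup x$ in $\mathcal K$, monotonicity and weak continuity give

$$f(x_n,y)\le\langle Gx_n,y-x\rangle+\langle Gx,x-x_n\rangle\to f(x,y),$$

which is (Ψ3). Every fixed point in $\mathcal K$ solves (1). Conversely, a solution $q$ satisfies $0\le f(q,Tq)=-\|q-Tq\|^2$. Now apply Corollary 1. □

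## 5. Numerical Examples

The two examples below can be computed exactly. Each satisfies all the hypotheses on $f$ printed in [7].

**Example 1** (the lower bound on the stepsizes). Let $\mathcal E=\mathbb R$, $\mathcal K=[0,\infty)$ and $f(x,y)=y-x$. Then (Ψ1)–(Ψ4) hold with $c_1=c_2=\frac12$, each $f(x,\cdot)$ is affine, and $EP(f,\mathcal K)=\{0\}$. Take

$$\sigma=\tfrac34,\quad\mu=\lambda_0=\tfrac12,\quad\theta_n=0,\quad\beta_n=1,\quad u_{-1}=u_0=1,$$

and use (2) in place of Step 3, exactly as in [7]. Whenever $0<\lambda_n\le\frac12\le u_n$, we have $v_n=u_n-\lambda_n$ and $u_{n+1}=z_n=u_n-\lambda_n/2$, and so

$$0<\lambda_{n+1}=\frac{\lambda_n/4}{1+\lambda_n/2-5\lambda_n^2/8}\le\frac{\lambda_n}4.$$

By induction, $0<\lambda_n\le\frac12\,4^{-n}$ and $u_n\ge1-\frac14\sum_{k<n}4^{-k}>\frac23$. The run never stops, and its limit is at least $\frac23$, which is not a solution. Thus [7, Theorem 1] is false as printed.

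**Remark 3.** The defect is not special to this example. For $f$ as in Theorem 1, no infinite run of (2) satisfies $\inf_n\lambda_n>0$. Suppose that one did. The proof of Theorem 1 would give $r_n\to0$. From $0\le h_n(z_n)\le h_n(v_n)=\|\rho_n-v_n\|^2$, we would get $f(v_n,z_n)\to0$. From $g_n(v_n)\le g_n(z_n)$, the denominator in (2) would have lower limit at least $1$. Hence $\lambda_{n+1}\to0$, a contradiction. So (2) has to be modified, for instance as in Remark 1, before the lower bound used in [7] can hold.

**Example 2** (convexity at the extrapolated points). Let $\mathcal E=\mathbb R$, $\mathcal K=[0,1]$ and $P=P_{\mathcal K}$. Let $\chi(x)=1$ for $x<0$ and $\chi(x)=0$ otherwise, and define

$$f(x,y)=3\chi(y)-3\chi(x)P(y)^2.$$

Since $f=0$ on $\mathcal K\times\mathcal K$, conditions (Ψ1), (Ψ3) and (Ψ4) hold, and $f(x,\cdot)$ is subdifferentiable on $\mathcal K$ for $x\in\mathcal K$.

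Condition (3) holds with $c_1=c_2=2$. To see this, let $\Delta=f(x,z)-f(x,y)-f(y,z)$.

- If $y<0$, then $\Delta=3(1-\chi(x))P(z)^2-3\le0$.
- If $x,y\ge0$, then $\Delta=0$.
- If $x<0\le y$, put $s=P(y)$ and $t=P(z)$. Since $(s-2t)^2+t^2\ge0$,
$$\Delta=3s^2-3t^2\le2s^2+2(s-t)^2\le2(x-y)^2+2(y-z)^2.$$

Now take

$$\sigma=\tfrac29,\quad\mu=\lambda_n=\tfrac15,\quad\theta_n=0,\quad\beta_n=\tfrac12,\quad u_{-1}=u_0=-\tfrac1{20}.$$

These stepsizes satisfy $\varrho\mu<\lambda_n<\sigma$. For $-\frac1{10}<u_n<0$, the objective in Step 1 equals $-y^2/10-u_ny+u_n^2/2$ on $\mathcal K$. It is concave, and its unique minimizer is $v_n=1$. Then $z_n=P(u_n)=0$ and $u_{n+1}=u_n/2$. Therefore $u_n\to0$, while $v_n=1$ for all $n$, and the sequences have no common limit.
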